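# Best Constants in the Multiparameter Bayesian α-Cramér-Rao Inequality for Unbiased Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian α-Cramér-Rao inequality of Mishra and Kumar bounds the escort covariance of an unbiased estimator by the inverse of an information matrix derived from relative α-entropy. We ask how far it can be strengthened. Let $C_{\alpha,m}$ be the best constant in its prior-averaged trace form for $m$ parameters, over strictly positive models on finite alphabets and priors that vanish at the boundary. We show that the known constant 1 is optimal if and only if $1-2/m\le\alpha<2$. As $m\to\infty$, we have $C_{\alpha,m}\to(2/\alpha-1)^2$ for $0<\alpha<1$, and $C_{\alpha,m}\sim\kappa_\alpha m$ for $\alpha\ge2$, where $\kappa_2=2$ and $\kappa_\alpha$ has order $\alpha^2$. For $\alpha<1-2/m$, weighting the prior information by $\alpha^{-2}$ gives an inequality whose constant is sharp in every dimension.

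**Index Terms:** Bayesian bounds, escort distribution, Gaussian width, Hardy inequality, relative α-entropy.

## I. Introduction

For an order $\alpha>0$, the *α-escort* of a distribution $p$ on a finite set is $p^{(\alpha)}=p^\alpha/\sum_xp(x)^\alpha$. Escorts enter estimation theory through *relative α-entropy*, the Rényi divergence of order $1/\alpha$ between two escorts. On a model $\{p_\theta:\theta\in\Theta\subset\mathbb R^m\}$, it induces the metric

$$G(\theta)=\mathrm{Cov}_{p_\theta^{(\alpha)}}[\nabla\log p_\theta(X)].$$

Kumar and Mishra [2] showed that $G(\theta)^{-1}$ is a lower bound for the *escort covariance* of an unbiased estimator $\hat\theta$,

$$V(\theta)=\mathrm{Cov}_{p_\theta^{(\alpha)}}\Big[\frac{p_\theta(X)}{p_\theta^{(\alpha)}(X)}(\hat\theta(X)-\theta)\Big].$$

Mishra and Kumar [1], [3] then introduced a prior $\lambda$, which adds $J=\nabla\log\lambda\,(\nabla\log\lambda)^T$ to the metric. With bars denoting prior averages, and after a correction of normalization explained in Section II, their inequality is

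$$\bar V\succeq(\bar G+\bar J)^{-1}.\tag{1}$$

Write $\mathsf V,\mathsf G,\mathsf J$ for the traces of these matrices. Then (1) gives, with $C=1$,

$$\mathsf V(\mathsf G+\mathsf J)\ge Cm^2.\tag{2}$$

Earlier studies of tightness concern one parameter value at a time. Naudts [4] found deformed exponential families that attain an escort bound. Bercher [5] proved a multidimensional bound that generalized Gaussians attain when they are sufficiently integrable. Recent work gives equality conditions for bounds from Bregman and related divergences [6], [7]. The refinements [9], [10] of the van Trees inequality [8] concern $\alpha=1$. We know of no earlier constant larger than 1 in (2). A pointwise argument cannot supply one, because $V=G^{-1}$ on the full probability simplex.

In this paper, we find two global obstructions to equality for priors that vanish at the boundary. Below the order $1-2/m$, Hardy's inequality forces extra information into the model or the prior. From the order 2 upward, the parameters with small escort covariance form a narrow set, so the prior information must be large. Our constructions show that (1) is tight at all other orders, and that our bounds are exact to leading order as $m\to\infty$.

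Section II fixes the setting. Sections III and IV treat the two obstructions, and Section V gives the constructions. The main theorem appears in Section VI, and Section VII concludes.

## II. Essentials of Escort Estimation

An *experiment* consists of:

- a $C^1$ family of strictly positive distributions $p_\theta$ on a finite alphabet of any size, indexed by an open set $\Theta\subset\mathbb R^m$;
- an estimator $\hat\theta$ that is unbiased on $\Theta$;
- a prior density $\lambda$ such that $\sqrt\lambda$ is Lipschitz with compact support in $\Theta$.

Our lower bounds extend to $C^1$ priors tending to zero at the boundary, by normalizing $(\sqrt\lambda-\epsilon)_+^2$ and letting $\epsilon\to0$. A boundary condition is needed, since otherwise a uniform prior on a tiny set would have $J=0$.

Let $C_{\alpha,m}$ be the largest $C$ for which (2) holds in all experiments.

The statement printed in [1, Theorem 4] places $\lambda p_\theta$ inside the variance, and so integrates $V$ against $\lambda^2$. That version cannot hold, because the dilation $\theta\mapsto c\theta$ multiplies its left side by $c^{2-m}$ and its right side by $c^2$. We use the weight $\lambda$, as in the classical case.

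Put $q_\theta=p_\theta^{(\alpha)}$, draw $(\theta,X)$ from $\lambda(\theta)q_\theta(x)$, and define

$$y=\hat\theta(X)-\theta,\qquad b=\frac{p_\theta(X)}{q_\theta(X)}\,y,\qquad s=\frac1\alpha\nabla\log q_\theta(X),\qquad j=\nabla\log\lambda(\theta).$$

Let $\|Y\|=(E|Y|^2)^{1/2}$. The symbols $E_\theta$ and $\|\cdot\|_\theta$ average over $X$ only. Thus $\mathsf V=\|b\|^2$, $\mathsf G=\|s\|^2$ and $\mathsf J=\|j\|^2$.

**Lemma 1.** *Every experiment satisfies (1) and*

$$E_\theta s=E_\theta b=0,\qquad E_\theta[bs^T]=I.\tag{3}$$

*If $\ell_1,\dots,\ell_m\ge1$ are the eigenvalues of $\bar V(\bar G+\bar J)$, then $C_{\alpha,m}=\inf\big(\frac1m\sum_i\sqrt{\ell_i}\big)^2$ over all experiments.*

*Proof:* Differentiate $\sum q_\theta=1$ and $\sum p_\theta y=0$ to get (3). The matrix Cauchy-Schwarz inequality gives $\bar V\succeq\bar G^{-1}$, and hence (1). The Cauchy-Schwarz inequality for the trace norm gives $\mathsf V(\mathsf G+\mathsf J)\ge(\sum\sqrt{\ell_i})^2$. Equality holds after a linear change of parameter that makes $\bar V=\bar G+\bar J$, and this change preserves the $\ell_i$. ∎

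Thus $C_{\alpha,m}=1$ exactly when (1) can approach equality in all directions at once. A dilation always lets us assume $\mathsf V=1$.

Throughout, $g$ is a standard normal vector in $\mathbb R^m$. We use the inequalities of Talagrand [14] and Gross [15]. If $\nu$ has density $F$ with respect to $\gamma=\mathcal N(z,\sigma^2I)$ and $\sqrt F$ is Lipschitz, then

$$\sigma^{-2}d_2(\nu,\gamma)^2\le2\,\mathrm{KL}(\nu\|\gamma)\le\sigma^2E_\nu|\nabla\log F|^2,\tag{4}$$

where $d_2$ is the quadratic Wasserstein distance. We also use the Gaussian Poincaré inequality: a $\rho$-Lipschitz function of $g$ has variance at most $\rho^2$.

## III. An Improved Inequality for Small Orders

Define

$$K=\max\Big\{1,\ \frac{2(m-2)}{\alpha m}-1\Big\}.$$

Then $K>1$ exactly when $\alpha<1-2/m$. The next proof adapts the completion of squares that Cazacu, Flynn and Lam [12] used for the weighted inequalities of Catrina and Costa [11].

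**Theorem 2.** *If $0<\alpha<1-2/m$, every experiment satisfies*

$$\mathsf V(\mathsf G+\alpha^{-2}\mathsf J)\ge K^2m^2.\tag{5}$$

*Proof:* Let $a=(m-2)y/|y|^2$. Since $m\ge3$, this field lies in $W^{1,1}_{\rm loc}$ as a function of $\theta$, and $\operatorname{div}a=-|a|^2$. Integration by parts against $\lambda q_\theta(x)$, summed over $x$, gives

$$E[(\alpha s+j)\cdot a]=\|a\|^2.\tag{6}$$

Consequently,

$$\|2a-\alpha s-j\|^2=\|\alpha s+j\|^2=\alpha^2\mathsf G+\mathsf J.$$

Also $E_\theta[a\cdot b]=m-2$, so (3) yields

$$E[(2a-\alpha s-j)\cdot b]=2(m-2)-\alpha m=\alpha Km.$$

Apply the Cauchy-Schwarz inequality. ∎

Identity (6) holds for every $\alpha$ when $m\ge3$. It implies Hardy's inequality in the form

$$E|y|^{-2}\le\frac{\alpha^2\mathsf G+\mathsf J}{(m-2)^2}.\tag{7}$$

The prior has a larger weight in (5) than in (2). The next theorem removes this loss in high dimension.

**Theorem 3.** *Fix $0<\alpha<1$ and $B<\infty$. Along any sequence of experiments with $m\to\infty$ and $\mathsf V(\mathsf G+\mathsf J)\le Bm^2$,*

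$$\liminf\ \mathsf V\mathsf G/m^2\ge(2/\alpha-1)^2.$$

*Proof:* We replace the field $a$ by one that is almost orthogonal to $j$. Assume $\mathsf V=1$ and fix $0<\epsilon<1$. Constants in $O(\cdot)$ depend only on $B$. By (7), $E|y|^{-2}=O(1)$. Let $\sigma=1/(\epsilon m)$ and $Z=\theta+\sigma g$, with $g$ independent of $(\theta,X)$.

*1) Removing the dominant directions.* Let $e$ be the unit vector along $\hat\theta(X)-Z$, and put $\Sigma=E[ee^T\mid Z]$. Let $P=P(Z)$ project onto the eigenspaces of $\Sigma$ with eigenvalue at most $m^{-1/2}$. Its rank $n$ is at least $m-\sqrt m$. Set

$$v=Py/|y|,\qquad M=E_\theta[vv^T],\qquad\mu=\operatorname{tr}M^2.$$

We claim that $E\mu\to0$.

Draw a second letter $X'$ from $q_\theta$, conditionally independently, and let $\Psi=(e^TPe')^2\in[0,1]$. We have $E\mu=E(v\cdot v')^2$ and

$$E\big|e-y/|y|\big|\le2\sigma E\big[|g|/|y|\big]=O(\sigma\sqrt m)\to0.$$

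It therefore suffices to show that $E\Psi\to0$.

If $X,X'$ were independent given $Z$, the mean of $\Psi$ would be $E\operatorname{tr}(P\Sigma)^2\le m^{-1/2}$. The relative entropy of the true law with respect to that law is $I(X;X'\mid Z)$. Given $(X,Z)$, the density of $\theta$ with respect to $\mathcal N(Z,\sigma^2I)$ is proportional to $\lambda q_\theta(X)$. Data processing and (4) give

$$I(X;X'\mid Z)\le I(X;\theta\mid Z)\le\tfrac12\sigma^2\|\alpha s+j\|^2\le B/(2\epsilon^2).$$

Now apply $E_\nu f\le\mathrm{KL}(\nu\|\nu')+\log E_{\nu'}\exp f$ to $f=\frac12\Psi\log m$. Since $\exp f\le1+\sqrt m\,\Psi$,

$$E\Psi\le\frac{B\epsilon^{-2}+2\log2}{\log m}\to0.$$

*2) A cutoff.* Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals 1 near zero, vanishes on $[\epsilon^4,\infty)$, and satisfies $|t\chi'(t)|\le\epsilon$. This is possible because $\int_0dt/t$ diverges. Put $\omega=\chi(\mu)$, so that $E\omega\to1$. Define

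$$h=\frac{\theta-Z}{\sigma^2},\qquad k=n+h\cdot Py,\qquad A=\frac{k}{|y|},\qquad S=s\cdot v,\qquad a=Av.$$

The largest eigenvalue of $M$ is at most $\mu^{1/2}$. Hence

$$|E_\theta a|\le\mu^{1/4}\|A\|_\theta.$$

Derivatives are now taken in $\theta$ with $Z$ fixed. For a unit vector $c$,

$$\partial_c\mu=2E_\theta\big[\alpha(s\cdot c)\,v^TMv+2v^TM\partial_cv\big].$$

Using $|v|\le1$, $|\partial_cv|\le1/|y|$ and $E_\theta|Mv|^2=\operatorname{tr}M^3\le\mu^{3/2}$, we obtain

$$|\nabla\mu|\le\mu^{3/4}\big(2\|s\|_\theta+4\||y|^{-1}\|_\theta\big).$$

Neither $j$ nor $\nabla\omega$ depends on $X$. The properties of $\chi$ therefore give

$$\big|E[\omega^2j\cdot a]\big|+\big|E[\omega\nabla\omega\cdot a]\big|=O(\epsilon m)\|\omega A\|.\tag{8}$$

*3) Integration by parts.* We have $\nabla k=\sigma^{-2}Py-Ph$ and $\operatorname{div}(Py/|y|^2)=(2|v|^2-n)/|y|^2$. Thus

$$h\cdot a-\operatorname{div}a=A^2+(1-2|v|^2)\frac{A}{|y|}-\frac{n}{|y|^2}-\frac{|v|^2}{\sigma^2}.$$

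The joint density of $(\theta,X,Z)$ has logarithmic gradient $\alpha s+j-h$. The field $\omega^2a$ is singular only at the values of $\hat\theta$, where it and its gradient grow at most like the inverse distance and its square. So it lies in $W^{1,1}_{\rm loc}$, and

$$E[\omega^2(h\cdot a-\operatorname{div}a)]=E[\omega^2(\alpha s+j)\cdot a+2\omega\nabla\omega\cdot a].$$

For $m\ge\epsilon^{-2}$, the last two displays and (8) imply

$$\|\omega A\|^2\le\alpha E[\omega^2AS]+O(\epsilon m)\|\omega A\|+O(\epsilon^2m^2).$$

Since $\|A\|<\infty$ and $\|S\|^2\le\mathsf G$, it follows that $\|\omega A\|=O(m)$. Expanding the square now gives

$$\|\omega(2A-\alpha S)\|^2\le\alpha^2\mathsf G+O(\epsilon m^2).$$

On the other hand, (3) gives $E_\theta[A|b|]=n+h\cdot PE_\theta b=n$ and $E_\theta[S|b|]=E_\theta[s\cdot Pb]=n$. Therefore

$$E[\omega(2A-\alpha S)|b|]=(2-\alpha)E[\omega n]=(2-\alpha-o(1))m.$$

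Apply the Cauchy-Schwarz inequality with $\|b\|=1$. Let $m\to\infty$ and then $\epsilon\to0$. ∎

## IV. Prior Information for Large Orders

In this section $\alpha\ge2$. Put

$$N=\Big(\sum_xp_\theta(x)^\alpha\Big)^{1/\alpha},\qquad u=p_\theta/N,\qquad W=\sum_xu^{2-\alpha}yy^T.$$

Then $q=u^\alpha$, $\sum u=1/N$ and $V=N^2W$. Primes denote values at a second parameter $\theta'$.

**Lemma 4.** *For $\delta=\theta'-\theta$ and every $c\in\mathbb R^m$,*

$$(c\cdot\delta)^2\le2N'^2\,c^TWc,\tag{9}$$

$$(c\cdot\delta)^2\le8\alpha^{-2}\,c^T(V+V')c.\tag{10}$$

*Proof:* Unbiasedness gives $\delta/N'=\sum(u'-u)y$. Since $\alpha\ge2$, we have $|u'-u|\le u^{1-\alpha/2}|\sqrt{q'}-\sqrt q|$. The Cauchy-Schwarz inequality and $\sum(\sqrt{q'}-\sqrt q)^2\le2$ prove (9).

Substituting $y=y'+\delta$ on the letters with $u'<u$ gives

$$\delta\sum\max(u,u')=\sum_{u'>u}(u'-u)y+\sum_{u'<u}(u'-u)y'.$$

By convexity, $|u'-u|\le\frac2\alpha\min(u,u')^{1-\alpha/2}|\sqrt{q'}-\sqrt q|$. The same argument, with $\sum\max(u,u')\ge\max(1/N,1/N')$, proves (10). ∎

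**Corollary 5.** *For $\alpha\ge2$, every experiment satisfies*

$$\bar V\succeq(1+\alpha^2/8)(\bar G+\bar J)^{-1}.$$

*Proof:* Averaging (10) over independent $\theta,\theta'$ gives $\mathrm{Cov}(\theta)\preceq8\alpha^{-2}\bar V$. Since $E[(\theta-E\theta)j^T]=-I$, we have $\bar J\succeq\mathrm{Cov}(\theta)^{-1}\succeq\frac{\alpha^2}8\bar V^{-1}$. Add $\bar G\succeq\bar V^{-1}$. ∎

To find the dependence on $m$, let $\zeta$ be a standard normal variable and define

$$\kappa_\alpha=\inf_U\frac{EU^\alpha\;EU^{2-\alpha}}{(E[U\zeta])^2}.\tag{11}$$

The infimum is over positive random variables $U$, jointly distributed with $\zeta$, with $EU^\alpha<\infty$.

**Lemma 6.**

1. *We have $\kappa_2=2$ and $(\alpha-1)^2\le\kappa_\alpha\le\mathrm e\,(\alpha-1)^2$.*
2. *If $0<\epsilon<1/2$ and $\Pr(\Omega^c)\le\epsilon^4$, then, with an absolute implied constant,*

$$E[U\zeta]\le(\kappa_\alpha^{-1/2}+O(\epsilon))\big(EU^\alpha\,E[U^{2-\alpha}1_\Omega]\big)^{1/2}.$$

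*Proof:* 1) We have $(E[U\zeta])^2\le\frac12EU^2$, and $U=\zeta_++o(1)$ approaches equality. Hence $\kappa_2=2$. The choice $U=\exp(\zeta/(\alpha-1))$ gives the upper bound. For an independent copy $U'$ and $L=\log(U/U')$,

$$EU^\alpha EU^{2-\alpha}=E[UU'\cosh((\alpha-1)L)]\ge(\alpha-1)^2E[UU'(\cosh L-1)].$$

The last expectation is $\operatorname{Var}U\ge(E[U\zeta])^2$.

2) Scale so that $EU^\alpha=1$. Then $EU^{\alpha-2}\le1$, and the Cauchy-Schwarz inequality gives $E[U^{2-\alpha}1_\Omega]\ge(1-\epsilon^4)^2$. Replace $U$ by 1 outside $\Omega$. The new moments are at most $1+\epsilon^4$ and $E[U^{2-\alpha}1_\Omega]+\epsilon^4$. The value $E[U\zeta]$ changes by at most $\|U-1\|\,\|\zeta1_{\Omega^c}\|=O(\epsilon)$. Apply (11). ∎

Fix $0<\epsilon<1/2$, and put $\rho=(\epsilon m)^{-1/2}$ and $t(\theta)=\sqrt{\operatorname{tr}V(\theta)}$. Below, $o(1)$ refers to $m\to\infty$ with $\alpha,\epsilon$ fixed, uniformly over experiments. The *Gaussian width* of a compact set $D$ is $w(D)=E\max_{\theta\in D}g\cdot\theta$.

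**Lemma 7.** *Let $D\subset\Theta$ be compact with diameter at most $\rho$, and suppose $N^\alpha$ varies on $D$ by a factor of at most $1+\epsilon$. Then*

$$w(D)\le(\kappa_\alpha^{-1/2}+O(\epsilon))\max_Dt+\sqrt\epsilon+o(1).$$

*Proof:* Let $\vartheta=\vartheta(g)$ be a measurable maximizer, and put $c=E\vartheta$. The covariance of $\vartheta$ has trace at most $\rho^2$. Let $P$ project onto its eigenspaces with eigenvalue at most $\epsilon^8\rho^2$. The corank of $P$ is at most $\epsilon^{-8}$, so

$$E[g\cdot(I-P)(\vartheta-c)]\le\epsilon^{-4}\rho=o(1).$$

With $e_x=P(\hat\theta(x)-c)$, unbiasedness gives

$$w(D)\le\sum_xE[p_\vartheta(x)\,g\cdot e_x]+o(1).$$

The letters with $|e_x|\le\epsilon\rho$ contribute at most $\epsilon\rho\sqrt m=\sqrt\epsilon$.

For any other letter, let $\Omega_x$ be the event $|\hat\theta(x)-\vartheta|\ge(1-\epsilon)|e_x|$. Its failure requires the component of $\vartheta-c$ along $e_x$ to exceed $\epsilon^2\rho$. Chebyshev's inequality gives $\Pr(\Omega_x^c)\le\epsilon^4$.

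Apply Lemma 6 with $U=p_\vartheta(x)$ and $\zeta=g\cdot e_x/|e_x|$, and then the Cauchy-Schwarz inequality in $x$. These letters contribute at most

$$(\kappa_\alpha^{-1/2}+O(\epsilon))\Big(E\sum_xp_\vartheta(x)^\alpha\Big)^{1/2}\Big(E\sum_xp_\vartheta(x)^{2-\alpha}|\hat\theta(x)-\vartheta|^2\Big)^{1/2}.$$

The two sums equal $N^\alpha$ and $N^{-\alpha}t^2$ at $\vartheta$. The hypothesis on $N^\alpha$ completes the proof. ∎

**Theorem 8.** *Fix $\alpha\ge2$. Along any sequence of experiments with $m\to\infty$,*

$$\liminf\ \mathsf V\mathsf J/m^3\ge\kappa_\alpha.$$

*Proof:* Apply (4) to the law of $c\theta$ and the standard normal law. For an optimal coupling of $\theta$ with $g$,

$$E|c\theta-g|^2\le E|j/c+c\theta|^2=\mathsf J/c^2-2m+c^2E|\theta|^2.$$

The choice $c^2=\mathsf J/m$ gives

$$E[g\cdot\theta]\ge m^{3/2}\mathsf J^{-1/2}.\tag{12}$$

Suppose first that the support of $\lambda$ has diameter at most $\rho$. Let $\theta_0$ minimize $\operatorname{tr}W$ on the support, and put $\nu(\theta)=N(\theta)\sqrt{\operatorname{tr}W(\theta_0)}\le t(\theta)$. We split $E[g\cdot(\theta-\theta_0)]$ into three parts.

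1. On $\{\nu\le\epsilon\}$, inequality (9) bounds the integrand by $\epsilon\,(2g^TW(\theta_0)g/\operatorname{tr}W(\theta_0))^{1/2}$. This part is at most $\sqrt2\,\epsilon$.
2. The event $\{t>1/\epsilon\}$ has probability at most $\epsilon^2\mathsf V$. It contributes at most $\rho\sqrt m\,\epsilon\sqrt{\mathsf V}=\sqrt{\epsilon\mathsf V}$.
3. Elsewhere, $\epsilon\le\nu\le t\le1/\epsilon$. Cover this part of the support by compact subsets $D_i$ on which $N^\alpha$ and $t$ vary by factors of at most $1+\epsilon$. The number of sets needed depends only on $\alpha$ and $\epsilon$. Each function $\max_{D_i}g\cdot(\theta-\theta_0)$ is $\rho$-Lipschitz in $g$. By the Poincaré inequality, replacing all of them by their means $w(D_i)$ costs $o(1)$, and Lemma 7 bounds those means.

Since $Et\le\sqrt{\mathsf V}$, these estimates and (12) give

$$m^{3/2}\mathsf J^{-1/2}\le(\kappa_\alpha^{-1/2}+O(\sqrt\epsilon))\sqrt{\mathsf V}+O(\sqrt\epsilon)+o(1).\tag{13}$$

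For a general prior, assume $\mathsf V=1$. Let $Z=\theta+\xi$, where $\xi$ is independent of $\theta$ with density $\prod_i\ell^{-1}\cos^2(\pi\xi_i/2\ell)$ on $[-\ell,\ell]^m$, and $2\ell\sqrt m=\rho$. Each posterior of $\theta$ given $Z$ is an admissible prior to which (13) applies.

The posterior values of $\mathsf V$ average to 1. The scores of $\theta$ and $\xi$ are independent and centered, so the posterior values of $\mathsf J$ average to $\mathsf J+\pi^2m/\ell^2=\mathsf J+4\pi^2\epsilon m^3$. Jensen's inequality on both sides of (13) yields

$$(\mathsf J/m^3+4\pi^2\epsilon)^{-1/2}\le\kappa_\alpha^{-1/2}+O(\sqrt\epsilon)+o(1).$$

Let $m\to\infty$ and then $\epsilon\to0$. ∎

## V. Construction of Nearly Extremal Models

Both constructions obtain exact unbiasedness in the same way. Consider a sequence of positive families $p_\eta$ on finite subsets of $\mathbb R^m$. Suppose their mean maps converge to the identity in $C^1$ on a neighborhood of the support of $\lambda$. These maps are eventually diffeomorphisms from a smaller neighborhood onto an open set containing that support. Taking the mean as the parameter makes $\hat\theta(x)=x$ unbiased and does not affect the limits of $\mathsf V$ and $\mathsf G$.

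**Lemma 9.** *Let $0<\alpha<2$. For every $m$ and $\epsilon>0$, some experiment has $\mathsf V\mathsf G\le K^2m^2+\epsilon$ and $\mathsf V\mathsf J\le\epsilon$.*

*Proof:* Put $r=2/\alpha>1$. Take a nonzero, even, nonnegative $f\in C_c^1(\mathbb R^m)$ and any admissible prior. On the points of $\Delta\mathbb Z^m$ in a sufficiently large fixed ball, let

$$p_\eta(x)\propto(f(x-\eta)+\Delta)^r.$$

As $\Delta\to0$, uniform convergence of Riemann sums shows that the mean map tends to the identity in $C^1$, and that

$$\mathsf V\to\frac{\int f^2\int|y|^2f^{2r-2}}{(\int f^r)^2},\qquad\mathsf G\to r^2\frac{\int|\nabla f|^2}{\int f^2}.$$

These limits do not depend on the prior, so a wide prior makes $\mathsf V\mathsf J$ small. It remains to bring

$$Q(f)=\frac{r\|\nabla f\|_{L^2}\,\|yf^{r-1}\|_{L^2}}{\int f^r}$$

down to $Km$. This is a Caffarelli-Kohn-Nirenberg quotient, and the profiles below are of the kinds found in [11]–[13].

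*Case $\alpha\ge1-2/m$.* Integration by parts gives

$$2(Q(f)-m)\int f^r\le\|r\nabla f+yf^{r-1}\|_{L^2}^2.\tag{14}$$

The integrand on the right vanishes for

$$f^r=\big(1+\tfrac{1-\alpha}2|y|^2\big)_+^{-1/(1-\alpha)},$$

read as $\exp(-|y|^2/2)$ at $\alpha=1$. For $1<\alpha<2$, this $f$ is in $C_c^1$. Otherwise, cut it off between radii $L$ and $2L$. The right side of (14) is then exponentially small for $\alpha=1$, and is $O(L^{m-2/(1-\alpha)})$ for $\alpha<1$. It tends to zero unless $\alpha=1-2/m$. At that order it stays bounded while $\int f^r\to\infty$. In all cases $\limsup Q\le m$.

*Case $\alpha<1-2/m$.* Put $\beta=(r-2)(m-2)>4$ and $f=(|y|^2+|y|^\beta)^{-1/(r-2)}$. Differentiation gives

$$H:=\nabla f+(m-2)\frac{y}{|y|^2}f=\frac{\beta-2}{r-2}\,yf^{r-1}.$$

Each of $|\nabla f|^2$, $f^2/|y|^2$, $f^r$ and $|y|^2f^{2r-2}$ is $O(|y|^{-2/(1-\alpha)})$ at zero and $O(|y|^{2-2m})$ at infinity. All are therefore integrable, and cutting off near zero and infinity preserves $Q$ in the limit. Integration by parts gives

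$$\|H\|_{L^2}=\|\nabla f\|_{L^2},\qquad\int H\cdot yf^{r-1}=\Big(m-2-\frac mr\Big)\int f^r.$$

Since $H$ is a positive multiple of $yf^{r-1}$, we obtain $Q(f)=r(m-2)-m=Km$. ∎

**Lemma 10.** *For $\alpha\ge2$, $\limsup_{m\to\infty}C_{\alpha,m}/m\le\kappa_\alpha$.*

*Proof:* By Jensen's inequality, conditioning $U$ on $\zeta$ does not increase the quotient in (11). After truncation and smoothing, we may thus take a nearly optimal $U=F(\zeta)$, where $F$ is smooth, $F$, $1/F$ and $F'$ are bounded, and $E[U\zeta]>0$.

Let $F_\tau(z)\propto F(z)\exp(\tau z)$, normalized so that $EF_\tau(\zeta)=1$. The function $R(\tau)=E[\zeta F_\tau(\zeta)]$ has positive derivative, and $R_0=R(0)>0$. For a unit vector $e$, the density $F_\tau(e\cdot x)$ with respect to $\mathcal N(0,I)$ has mean $\theta=R(\tau)e$. This defines a model on a shell $\big||\theta|-R_0\big|<\epsilon$, with $\epsilon$ independent of $m$.

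For each $m$, replace $\mathcal N(0,I)$ by uniform distributions on finite sets that converge to it weakly, with each exponential moment bounded. The empirical laws of almost every i.i.d. sequence will do. In the limit, uniformly on the shell,

$$\operatorname{tr}V=m\,EF_\tau(\zeta)^\alpha\,EF_\tau(\zeta)^{2-\alpha}+O(1),\qquad\operatorname{tr}G=O(m).$$

The first formula holds because the $m-1$ coordinates orthogonal to $e$ remain standard normal. The second holds because the $\theta$-gradient of $\log F(e\cdot x)+\tau e\cdot x$ is $O(|x|)$.

Take $\sqrt\lambda\propto\phi(|\theta|)\exp(-m|\theta|^2/4R_0^2)$, where $\phi$ is a fixed smooth cutoff supported inside $(R_0-\epsilon,R_0+\epsilon)$ and equal to 1 near $R_0$. The law $\mathcal N(0,R_0^2I/m)$ concentrates at radius $R_0$, so $\mathsf J=(1+o(1))m^2/R_0^2$. As $m\to\infty$ and then $\epsilon\to0$, the ratio $\mathsf V(\mathsf G+\mathsf J)/m^3$ approaches the quotient in (11) for $U$. ∎

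## VI. Derivation of the Best Constants

The preceding bounds and constructions combine into our main result.

**Theorem 11 (Best constant in the Bayesian α-Cramér-Rao inequality).** *Let $\alpha>0$ and $m\ge1$. Over the experiments of Section II, the following hold.*

1. *If $1-2/m\le\alpha<2$, then $C_{\alpha,m}=1$.*
2. *If $\alpha<1-2/m$, the constant in (5) is sharp, and*
$$1<1+\alpha^2(K^2-1)\le C_{\alpha,m}\le K^2.$$
*For each fixed $\alpha\in(0,1)$,*
$$\lim_{m\to\infty}C_{\alpha,m}=(2/\alpha-1)^2.$$
3. *If $\alpha\ge2$, then $C_{\alpha,m}\ge1+\alpha^2/8$ for every $m$, and*
$$\lim_{m\to\infty}C_{\alpha,m}/m=\kappa_\alpha.$$

*Proof:* Part 1 follows from Lemmas 1 and 9.

In part 2, Lemma 9 gives the upper bound and the sharpness of (5). Since $\mathsf V\mathsf G\ge m^2$ by (3), Theorem 2 gives

$$\mathsf V(\mathsf G+\mathsf J)=(1-\alpha^2)\mathsf V\mathsf G+\mathsf V(\alpha^2\mathsf G+\mathsf J)\ge(1-\alpha^2+\alpha^2K^2)m^2.$$

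Because $K\le2/\alpha-1$, Theorem 3 applies to nearly optimal experiments and proves the limit.

Part 3 follows from Corollary 5, Theorem 8 and Lemma 10. ∎

*Remark 1.*

1. At $\alpha=1/2$, inequality (1) is tight for up to four parameters and not for five or more. The best constant tends to 9.
2. The transition at $\alpha=2$ is discontinuous. We have $C_{\alpha,m}=1$ for all $m$ when $1\le\alpha<2$, whereas $C_{2,m}\sim2m$.
3. For $\alpha<2$, no factor larger than 1 can be inserted in the matrix inequality (1), so the trace in part 2 is essential. To see this, append to a nearly optimal scalar experiment $m-1$ independent signs whose means have independent priors concentrated near zero. Then $\bar G+\bar J$ is diagonal and $\bar V_{11}(\bar G+\bar J)_{11}$ is nearly 1.
4. Identity (6) and $E[a\cdot b]=m-2$ do not use unbiasedness. For $m\ge3$, every estimator therefore satisfies $E|b|^2\,(\alpha^2\mathsf G+\mathsf J)\ge(m-2)^2$.

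## VII. Conclusion

For unbiased estimators in strictly positive finite models, with priors vanishing at the boundary, the Bayesian α-Cramér-Rao inequality can approach equality exactly when $1-2/m\le\alpha<2$. Outside this range we have improved its trace form in every dimension and found the best constant to leading order as $m\to\infty$. The exact value of $C_{\alpha,m}$ for fixed $m$ outside this range remains open.
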